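# Smooth Objectives with a Low-Rank Recursive Gradient Update: A Classification by Generalized Log-Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

On the trace norm ball, Frank-Wolfe brings in one rank-one matrix per epoch. For multi-task least square, the gradient then receives a rank-one correction too, and Zheng's distributed framework uses this fact to update it recursively. For multinomial logistic regression, the correction can have nearly full rank. This study asks which objectives behave like the first example.

On the theoretical side, let $f$ be a $C^\infty$ function of a general or symmetric matrix, and suppose that every rank-one change of the argument changes $\nabla f$ by rank at most $k$. Then, near each point of a dense set, $f$ is the sum of two terms. One is a log-determinant taken over an algebra of matrices of size at most $2k+2$. The other has a gradient whose rank is bounded by a polynomial in $k$, independently of the dimensions. Conversely, every such sum has low-rank gradient corrections. If $f$ is analytic on a connected domain, the decomposition of the gradient holds everywhere outside its poles. No convexity, invariance or nondegeneracy is assumed.

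On the algorithmic side, one Woodbury recursion serves all these log-determinants, away from their poles. With rank-two steps, it gives the master the exact gradient at a communication volume per epoch that is linear in the dimensions.

## 1 Introduction

A system that learns many related tasks usually improves its parameter matrix a little at a time. It would be wasteful to reread all the data after each improvement. One would rather keep the last gradient and correct it.

Zheng (2018, Section 4.3) develops this idea for the problem
$$\min_{W\in\mathbb R^{d\times m}} f(W)\quad\text{s.t.}\quad\|W\|_{\rm tr}\le\theta .$$
Frank-Wolfe moves from $W$ to $(1-\gamma)W+\gamma Q$, where $Q$ has rank one. For multi-task least square, $f(W)=\frac12\|XW-Y\|_F^2$, the only part of the new gradient that depends on $Q$ is the rank-one matrix $\gamma X^TXQ$. For multinomial logistic regression, he finds that the recursion brings little. The scheme is therefore designed anew for each model, which raises a question: *what are all the objectives whose gradient corrections have low rank?*

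**Definition 1.0.1.** Let $F$ be a matrix-valued map on an open subset $\Omega$ of $\mathbb R^{d\times m}$, or of the space $\mathbb S^n$ of real symmetric matrices. Its *update rank* is the largest rank of $F(W)-F(W')$ over $W,W'\in\Omega$ with $\operatorname{rank}(W-W')=1$.

This captures the recursion. Suppose that $\nabla f((1-\gamma)W+\gamma Q)$ is always within rank $k$ of a matrix that does not depend on $Q$. Comparing $Q$ with $-Q$ shows that $\nabla f$ has update rank at most $2k$ near every interior point of the ball.

To state the answer, fix a base point $W_0$. Put $Z=W-W_0$ in the symmetric case. In the general case, put $n=d+m$ and
$$Z=\begin{pmatrix}0&W-W_0\\(W-W_0)^T&0\end{pmatrix}.$$

**Definition 1.0.2.** Let $\mathcal A\subset\mathbb R^{q\times q}$ be a linear subspace closed under multiplication. Let $\tau(p)=\lambda^Tp\mu$, with $\lambda,\mu\in\mathbb R^q$, be a *trace* on $\mathcal A$, meaning that $\tau(pp')=\tau(p'p)$ for $p,p'\in\mathcal A$. For $\mathbf P\in\mathcal A\otimes\mathbb R^{n\times n}$, the function
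$$g(W)=-(\tau\otimes\operatorname{tr})\log\big(I-\mathbf P(I_q\otimes Z)\big)=\sum_{j\ge1}\frac1j(\tau\otimes\operatorname{tr})\big[(\mathbf P(I_q\otimes Z))^j\big],$$
defined near $W_0$, is a *generalized log-determinant of order $q$*.

Ordinary log-determinants have order 1, and multi-task least square has order 4. The gradient of $g$ is always rational (Section 4.1).

The outline is as follows. Section 2 prepares the tools. Section 3 describes smooth maps of low update rank. Section 4 treats gradients, proves the classification and returns to Frank-Wolfe.

### 1.1 Contributions

The main contribution is the following theorem.

**Theorem 1.1.1.** There is a polynomial $c$, independent of the dimensions, with the following property. Let $f$ be $C^\infty$ on an open subset $\Omega$ of $\mathbb S^n$ or $\mathbb R^{d\times m}$, and let $\nabla f$ have update rank at most $k$, where $k\ge1$.

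1. Every nonempty open subset of $\Omega$ contains a point $W_0$ near which
$$f=g+h,\qquad\operatorname{rank}\nabla h\le c(k).$$
Here $g$ is a generalized log-determinant, of order at most $k+2$ on $\mathbb S^n$ and at most $2k+2$ on $\mathbb R^{d\times m}$.
2. If $f$ is real analytic and $\Omega$ is connected, the rational continuation of $\nabla g$ satisfies $\operatorname{rank}(\nabla f-\nabla g)\le c(k)$ at every point of $\Omega$ where $I-\mathbf P(I_q\otimes Z)$ is invertible.

Conversely, if $g$ has order $q$ and $\operatorname{rank}\nabla h\le r$ everywhere, then $\nabla(g+h)$ has update rank at most $4q+2r$.

Zheng (2018, Section 4.4) stores a gradient either as a dense matrix under a recursion or as a product of two thin factors. The two summands correspond to these two representations. In this sense, his two devices together account for every smooth objective of low update rank.

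There are two further contributions. Theorem 3.3.2 covers maps that need not be gradients, again with a polynomial bound. Section 4.4 gives the recursion for generalized log-determinants.

### 1.2 Related work

Zheng, Bellet and Gallinari (2018) and Moharrer and Ioannidis (2017) build distributed Frank-Wolfe methods around auxiliary information that is cheap to update. They give sufficient conditions and examples, whereas I determine the objectives from the update property.

The Sherman–Morrison formula says that inversion has update rank one. Bernstein and Van Loan (2000) extend this to rational functions of a matrix, and van den Brand (2021) maintains general matrix formulas by reducing them to one inversion. Beckermann, Kressner and Schweitzer (2018) approximate the updates of other matrix functions. These works go from a formula to an update. Here the direction is reversed.

The closest converse results that I know come from Hua's geometry of matrices, which studies maps sending rank-one differences to rank-one differences (Šemrl 2014). Mori and Šemrl (2020) obtain a related local classification of order isomorphisms. My setting differs in two ways. First, $k$ is arbitrary, so a remainder is unavoidable and its rank must be controlled. Second, I recover the objective and not only its gradient.

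For linear maps, the required structure is a case of the decomposition of Efremenko, Garg, Oliveira and Wigderson (2018). It is the starting point of Section 3.1. The other borrowed ideas are credited where they appear.

## 2 Background

This section collects the notation and several elementary lemmas.

### 2.1 Notation

Smooth means $C^\infty$, and $D_H$ is the derivative in the direction $H$. A number is *small* if it is bounded by a polynomial in $k$ with absolute coefficients. The proofs compose only a fixed number of such bounds.

A linear map $L:\mathbb S^n\to\mathbb R^{a\times b}$ *vanishes on* a product of subspaces $\mathcal X\times\mathcal K\times\mathcal Y$ if
$$x^TL(K)y=0\qquad(x\in\mathcal X,\ K\in\mathcal K,\ y\in\mathcal Y).$$
It is *negligible* if this holds for three subspaces of small codimension. In Tao's terminology, $L$ has small slice rank.

### 2.2 Families of low-rank matrices

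**Lemma 2.2.1.** Suppose that $N_0+tN_1+t^2N_2$ has rank at most $\operatorname{rank}N_0$ for all $t$ near $0$. For $x\in\ker N_0^T$ and $y\in\ker N_0$,
$$x^TN_1y=0,\qquad x^TN_2y=x^TN_1N_0^+N_1y,$$
where $N_0^+$ is the pseudoinverse.

*Proof.* In singular vector bases, $N_0$ consists of an invertible leading block and zeros. For $t$ near $0$, the Schur complement of the leading block must vanish. The two identities are its coefficients of $t$ and $t^2$. ∎

The first identity gives the following fact, which goes back to Flanders (1962).

**Corollary 2.2.2.** Let $L$ be a linear matrix-valued map, and let $L(z_0)$ have maximal rank $r$. Every $L(z)$ maps $\ker L(z_0)$ into $\operatorname{im}L(z_0)$. In particular, there are subspaces $\mathcal X,\mathcal Y$ of codimension $r$ such that $x^TL(z)y=0$ for all $z$, $x\in\mathcal X$ and $y\in\mathcal Y$.

The next corollary is a form of Amitsur's lemma (see Brešar and Šemrl 1999).

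**Corollary 2.2.3.** Let $\mathcal V$ be a space of linear maps on $\mathcal Y$, of dimension at most $\nu$. For every $N$ there are $y_1,\dots,y_N\in\mathcal Y$ such that any relation $\sum_aC_ay_a=0$ with $C_a\in\mathcal V$ implies $\operatorname{rank}C_a\le\nu N$ for all $a$.

*Proof.* Choose the $y_a$ so that the map $(C_a)_a\mapsto\sum_aC_ay_a$ has maximal rank. Its image has dimension at most $\nu N$. If $(C_a)_a$ is in its kernel, Corollary 2.2.2 places $\sum_aC_ay'_a$ in that image for all $y'_1,\dots,y'_N$. ∎

### 2.3 Test directions

Let $b_j^a\in\mathbb R^n$, for $1\le j\le s$ and $a=1,2,3$, be $3s$ independent vectors. Let $\beta_j^a$ be the dual basis of their span. Define
$$E_a=\sum_jb_j^a(\beta_j^a)^T,\qquad H_i^a(w)=w(\beta_i^a)^T+\beta_i^aw^T .$$
If $w$ is orthogonal to all the $b_j^a$, then
$$H_i^a(w)\,b_j^a=\delta_{ij}w.\tag{2.1}$$

**Lemma 2.3.1.** There is a linear splitting $K=K_1+K_2+K_3$ of symmetric matrices such that $K_ab_j^a=0$ for all $a,j$, and such that $\xi^TK_2\zeta=\xi^TK_3\zeta=0$ for $\xi,\zeta\in\ker E_1$.

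*Proof.* Take
$$K_1=(I-E_1)^TK(I-E_1),\qquad K_3=E_1^TKE_2+E_2^TKE_1,\qquad K_2=K-K_1-K_3.$$
Since $E_aE_{a'}=\delta_{aa'}E_a$, we have $K_aE_a=0$. On $\ker E_1$, the bilinear form $K_1$ equals $K$ and the form $K_3$ vanishes. ∎

### 2.4 Smooth selection

I use three standard facts of semialgebraic geometry (Bochnak, Coste and Roy 1998; van den Dries 1998).

- A set defined by polynomial conditions and real quantifiers is semialgebraic.
- The projection of a semialgebraic set onto its image has a semialgebraic section.
- The domain of a semialgebraic map is a finite union of smooth submanifolds, on each of which the map is smooth.

**Lemma 2.4.1.** Let $\varphi$ be smooth on a nonempty open set $O$. Suppose that for each $W\in O$ there is $z$ such that $(\varphi(W),z)$ lies in one of finitely many given semialgebraic sets. Then, on a nonempty open subset of $O$, one can use a single set and choose $z$ smoothly.

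*Proof.* Take sections of the projections, and split their domains into submanifolds as above. The preimages under $\varphi$ are finitely many locally closed sets covering $O$. They cannot all be nowhere dense, so one has an interior point. Near that point, compose $\varphi$ with the section. ∎

Subspaces are encoded by their orthogonal projectors, so they can be selected smoothly as well. The next lemma describes what survives when a vanishing condition is differentiated.

**Lemma 2.4.2.** Let $L,\mathcal X,\mathcal K,\mathcal Y$ depend smoothly on $W$, with $L$ vanishing on $\mathcal X\times\mathcal K\times\mathcal Y$. Fix a point $W$ and a vector $y\in\mathcal Y$. There are subspaces $\mathcal K'\subset\mathcal K$ and $\mathcal X'\subset\mathcal X$ such that
$$L(K)y=0,\qquad x^T(D_HL)(K)y=0\qquad(x\in\mathcal X',\ H,K\in\mathcal K').$$
Their relative codimensions are at most $\operatorname{codim}\mathcal X+\operatorname{codim}\mathcal Y$ and $\operatorname{codim}\mathcal K$, respectively. The same holds with the roles of $x$ and $y$ exchanged.

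*Proof.* Write $\Pi$ for the projectors, and set
$$\mathcal K'=\{K\in\mathcal K:L(K)y=0,\ (D_K\Pi_{\mathcal Y})y=0\},$$
$$\mathcal X'=\{x\in\mathcal X:x^TL(K)y=0\text{ for all }K\in\mathbb S^n\}.$$
For $K\in\mathcal K$ we have $L(K)y\in\mathcal X^\perp$ and $(D_K\Pi_{\mathcal Y})y\in\mathcal Y^\perp$. In the definition of $\mathcal X'$, only $K\in\mathcal K^\perp$ matters. This gives the codimensions.

Now differentiate $(\Pi_{\mathcal X}x)^TL(\Pi_{\mathcal K}K)\Pi_{\mathcal Y}y=0$ along $H$. The three terms that differentiate a projector vanish, because $L(K)y=0$, $x\in\mathcal X'$ and $(D_H\Pi_{\mathcal Y})y=0$. The remaining term is $x^T(D_HL)(K)y$. ∎

### 2.5 Linear fractional maps

Put $T_G(P)=P(I-GP)^{-1}=(I-PG)^{-1}P$. Wherever the terms are defined, direct multiplication gives $T_G\circ T_{G'}=T_{G+G'}$ and
$$T_G(P)-T_{G'}(P')=(I-PG)^{-1}\big[P-P'+P(G-G')P'\big](I-G'P')^{-1}.\tag{2.2}$$

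Write $\Delta(Z)=I_s\otimes Z$. A *linear fractional map of size $s$* on $\mathbb S^n$ is
$$R(W)=F_0+A\Delta(Z)\big(I-M\Delta(Z)\big)^{-1}B,\qquad Z=W-W_0.\tag{2.3}$$
Here $A=(A_1,\dots,A_s)$ is a block row, $B$ is a block column with blocks $B_j$, and $M$ has $n\times n$ blocks $M_{ji}$. Equivalently, $R(W)$ is the top-left block of $T_{\hat\Delta(Z)}(P)$, where
$$P=\begin{pmatrix}F_0&A\\B&M\end{pmatrix},\qquad\hat\Delta(Z)=\begin{pmatrix}0&0\\0&\Delta(Z)\end{pmatrix}.$$
By (2.2), $R$ has update rank at most $s$, and a change of $P$ of rank $r$ changes $R(W)$ by rank at most $r$. The composition law lets us move the base point.

## 3 Matrix Maps of Low Update Rank

In this section, $F$ is a smooth matrix-valued map on an open set $\Omega\subset\mathbb S^n$, with update rank at most $k$, where $k\ge1$. I first describe its derivative. I then show that the coefficients of the derivative obey a Riccati equation up to a negligible error. The last step integrates this equation without accumulating the error.

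Throughout, $O$ is a nonempty open subset of $\Omega$, which is shrunk finitely many times.

### 3.1 The first derivative

**Lemma 3.1.1.** After shrinking $O$, there are an integer $s\le k$, smooth matrices $A_j,B_j$ for $j\le s$, and smooth subspaces $\mathcal X,\mathcal Y$ of small codimension, with two properties.

1. The map $K\mapsto D_KF-A\Delta(K)B$ vanishes on $\mathcal X\times\mathbb S^n\times\mathcal Y$.
2. Every nontrivial linear combination of the $A_j^T|_{\mathcal X}$, or of the $B_j|_{\mathcal Y}$, has rank greater than $6k^2$.

*Proof.* Fix $W$. Call $(A,B,\mathcal X,\mathcal Y)$ an $s$-representation if it has property 1 and both codimensions are at most $k+6k^2(k-s)$.

A $k$-representation exists. Indeed, $N(u)=D_{uu^T}F$ is a limit of difference quotients of rank at most $k$, so it has rank at most $k$. Choose $u_0$ where its rank is maximal, and write
$$N(u_0+tu)=N_0+tN_1(u)+t^2N(u),\qquad N_0^+=\sum_{j\le k}c_jd_j^T.$$
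Define $A_ju=N_1(u)c_j$ and $u^TB_j=d_j^TN_1(u)$. By Lemma 2.2.1, property 1 holds for $K=uu^T$, with $\mathcal X=\ker N_0^T$ and $\mathcal Y=\ker N_0$. It extends to all $K$ by linearity.

Take $s$ minimal. Suppose that a nontrivial combination $\tilde A=\sum_j\alpha_jA_j$ has $\operatorname{rank}(\tilde A^T|_{\mathcal X})\le6k^2$. We may assume $\alpha_s=1$, and then
$$\sum_{j\le s}A_jKB_j=\sum_{j<s}A_jK(B_j-\alpha_jB_s)+\tilde AKB_s.$$
Replacing $\mathcal X$ by $\mathcal X\cap\ker\tilde A^T$ gives an $(s-1)$-representation, a contradiction. The argument for the $B_j$ is the same.

Being a minimal $s$-representation is a semialgebraic condition on the representation and on $DF(W)$. Lemma 2.4.1 concludes the proof. ∎

### 3.2 An approximate Riccati equation

The symmetry of second derivatives gives a functional identity in the sense of Brešar, Chebotar and Martindale (2007). Here the identity carries errors whose ranks may exceed the bound $6k^2$ of Lemma 3.1.1. Making that bound dominate the errors would cost an exponential in $k$. The proof avoids this by using the bound only to find three good vectors on each side.

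**Proposition 3.2.1.** After shrinking $O$, there is a smooth $M$ such that, with
$$P=\begin{pmatrix}F&A\\B&M\end{pmatrix},$$
the map $K\mapsto D_KP-P\hat\Delta(K)P$ is negligible at every point of $O$.

*Proof.* For $s=0$ this is Lemma 3.1.1, so let $s\ge1$.

*The first block row.* Fix $W$. By Corollary 2.2.3 and property 2, there are $y_1,y_2,y_3\in\mathcal Y$ such that the $3s$ vectors $b_j^a=B_jy_a$ are independent. Use the notation of Section 2.3 for these vectors.

Apply Lemma 2.4.2 to property 1 and to $y_a$. Since $\mathcal K=\mathbb S^n$, the space $\mathcal X$ does not shrink. We obtain a subspace $\mathcal K^a$ of small codimension such that, for $x\in\mathcal X$ and $H,K\in\mathcal K^a$,
$$x^T(D_HD_KF)y_a=\sum_jx^T\big[(D_HA_j)Kb_j^a+A_jK(D_HB_j)y_a\big].$$
The left side is symmetric in $H$ and $K$. Hence
$$\sum_jx^T\big[(D_KA_j)Hb_j^a+A_jH(D_KB_j)y_a\big]=\sum_jx^T\big[(D_HA_j)Kb_j^a+A_jK(D_HB_j)y_a\big].\tag{3.1}$$

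Define matrices by $M^a_{ji}w=(D_{H_i^a(w)}B_j)y_a$, and put $M=M^1$. Impose the following linear conditions, for all $a,i,j$.

- $x\in\mathcal X$ and $x^TA_j\beta_i^a=0$. This defines $\mathcal X_1$, of codimension at most $3s^2$ in $\mathcal X$.
- $K_a\in\mathcal K^a$ and $(\beta_i^a)^T(D_{K_a}B_j)y_a=0$, where $K=K_1+K_2+K_3$ as in Lemma 2.3.1. This defines a space $\mathcal K_*$ of directions $K$.
- $w\perp b_j^a$, $H_i^a(w)\in\mathcal K^a$ and $E_1(M^a_{ji}-M_{ji})w=0$. This defines $\mathcal W$.

All three spaces have small codimension. Take $x,K,w$ in them, and apply (3.1) to the pair $H_i^a(w)$, $K_a$.

By (2.1), the first terms on the left sum to $x^T(D_{K_a}A_i)w$. The second terms on the left vanish by the conditions on $x$ and $K$. The first terms on the right vanish because $K_ab_j^a=0$. Thus
$$x^T(D_{K_a}A_i)w=\sum_jx^TA_jK_aM^a_{ji}w.$$
The vectors $A_j^Tx$ and $(M_{ji}^a-M_{ji})w$ lie in $\ker E_1$. By Lemma 2.3.1, we may therefore replace $M^a$ by $M$ for $a=2,3$. Summing over $a$ shows that $D_KA-A\Delta(K)M$ vanishes on $\mathcal X_1\times\mathcal K_*\times\mathcal W^s$. By Lemma 2.4.1, we may take $M$ and these spaces smooth.

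Put $\mathbf F=(F,A)$ and $\mathbf B=(B,M)$. We have shown that
$$\mathbf L(K)=D_K\mathbf F-A\Delta(K)\mathbf B$$
vanishes on $\mathcal X_1\times\mathcal K_*\times(\mathcal Y\oplus\mathcal W^s)$.

*The second block row.* Let $N(K)=D_K\mathbf B-M\Delta(K)\mathbf B$, with block rows $N_j(K)$. Fix $W$ again. Nontrivial combinations of the $A_j^T|_{\mathcal X_1}$ have rank greater than $6k^2-3s^2\ge3s$. Corollary 2.2.3 gives $x_1,x_2,x_3\in\mathcal X_1$ such that the vectors $A_j^Tx_a$ are independent. From now on, use the notation of Section 2.3 with $b_j^a=A_j^Tx_a$.

Apply Lemma 2.4.2 to $\mathbf L$ and $x_a$. There are subspaces $\tilde{\mathcal K}^a$ and $\tilde{\mathcal Y}^a$ of small codimension such that
$$x_a^T\mathbf L(H)=0,\qquad x_a^T(D_H\mathbf L)(K)y=0\qquad(H,K\in\tilde{\mathcal K}^a,\ y\in\tilde{\mathcal Y}^a).$$
The first identity gives $x_a^TD_HA=x_a^TA\Delta(H)M$. The second then reads
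$$x_a^T(D_HD_K\mathbf F)y=x_a^T\big[A\Delta(H)M\Delta(K)\mathbf B+A\Delta(K)D_H\mathbf B\big]y.$$
Exchanging $H$ and $K$ and subtracting, we get
$$\sum_j(Hb_j^a)^TN_j(K)y=\sum_j(Kb_j^a)^TN_j(H)y.\tag{3.2}$$

Now require $K_a\in\tilde{\mathcal K}^a$, $y\in\tilde{\mathcal Y}^a$, $w\perp b_j^a$ and $H_i^a(w)\in\tilde{\mathcal K}^a$, for all $a,i,j$. This is a small number of linear conditions on $K$, $y$ and $w$ separately. For the pair $H_i^a(w)$, $K_a$, equation (3.2) becomes $w^TN_i(K_a)y=0$. Summing over $a$ shows that $N$ is negligible.

Finally, $\mathbf L$ and $N$ are the two block rows of $D_KP-P\hat\Delta(K)P$. ∎

### 3.3 Integration

An integral of low-rank matrices can have full rank, so Proposition 3.2.1 cannot simply be integrated along a path. The next lemma shows that the accumulation of rank is confined to few scalar parameters. Its proof uses osculating spaces, in the manner of Griffiths and Harris (1979).

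**Lemma 3.3.1.** Let $C:O\to\mathbb R^{a\times b}$ be smooth. Suppose that at each point, $K\mapsto D_KC$ vanishes on a product $\mathcal X\times\mathcal K\times\mathcal Y$ of subspaces of codimension at most $r$. Then there are $W_0\in O$ and a submanifold $\mathcal L\ni W_0$, of codimension at most $6r^2+r$, such that
$$\operatorname{rank}\big(C(W)-C(W_0)\big)\le3r\qquad(W\in\mathcal L).$$

*Proof.* By Lemma 2.4.1, take the three subspaces smooth. Consider the family of subspaces
$$\Gamma_0=\{(y,Cy):y\in\mathcal Y\}\subset\mathbb R^{b+a}.$$
Let $\Gamma_1$ be spanned by $\Gamma_0$ and the derivatives of its smooth sections in directions from $\mathcal K$. For $K\in\mathcal K$,
$$D_K(y,Cy)=(D_Ky,CD_Ky)+(0,(D_KC)y),\qquad(D_KC)y\in\mathcal X^\perp.$$
Thus $\Gamma_1\subset\operatorname{graph}(C)+(0\oplus\mathcal X^\perp)$, and $e=\dim\Gamma_1/\Gamma_0\le2r$.

Work near a point where $e$ is maximal. There are sections $\sigma_i$ of $\Gamma_0$ and vector fields $H_i$ in $\mathcal K$ such that the vectors $\psi_i=D_{H_i}\sigma_i$, for $i\le e$, form a basis of $\Gamma_1/\Gamma_0$. In particular, $\Gamma_1$ is smooth.

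For a vector field $K$ in $\mathcal K$,
$$D_K\psi_i=D_{H_i}(D_K\sigma_i)+D_{[K,H_i]}\sigma_i.$$
Since $D_K\sigma_i$ is a section of $\Gamma_1$, the first term lies in $\Gamma_1+\operatorname{span}_j\{D_{H_i}\psi_j\}$. The second lies in $\Gamma_1+\{D_J\sigma_i:J\in\mathcal K^\perp\}$. Modulo $\Gamma_1$, the vector $D_K\psi_i$ therefore stays in a space of dimension at most $e+r$ that does not depend on $K$.

The differential of the map $W\mapsto\Gamma_1(W)$ into the Grassmannian kills every $K\in\mathcal K$ for which all $D_K\psi_i\in\Gamma_1$. Its rank is thus at most $r+e(e+r)\le r+6r^2$. Choose $W_0$ where this rank is maximal. By the constant rank theorem, the level set through $W_0$ is locally a submanifold $\mathcal L$ of the stated codimension.

For $W\in\mathcal L$, both $\Gamma_0(W)$ and $\Gamma_0(W_0)$ have codimension $e$ in the same space $\Gamma_1$. Their intersection has dimension at least $b-r-e\ge b-3r$, and it lies in the graphs of both $C(W)$ and $C(W_0)$. Hence $C(W)-C(W_0)$ has a kernel of at least this dimension. ∎

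**Theorem 3.3.2.** Let $F$ be smooth on an open set $\Omega\subset\mathbb S^n$, with update rank at most $k$. Every nonempty open subset of $\Omega$ contains a point $W_0$ near which $F-R$ has small rank, for some linear fractional map $R$ of size at most $k$.

*Proof.* Take $P$ from Proposition 3.2.1 and a point $W_*\in O$. Near $W_*$, define
$$C(W)=T_{-\hat\Delta(W-W_*)}(P(W)).$$
By (2.2), $D_KC$ equals $D_KP-P\hat\Delta(K)P$ multiplied on both sides by invertible matrices that do not depend on $K$. It is therefore negligible. Lemma 3.3.1 gives $W_0$ and $\mathcal L$, with $r$ small.

Let $R(W)$ be the top-left block of
$$T_{\hat\Delta(W-W_0)}(P(W_0))=T_{\hat\Delta(W-W_*)}(C(W_0)).$$
Since $P(W)=T_{\hat\Delta(W-W_*)}(C(W))$, equation (2.2) gives $\operatorname{rank}(F-R)\le3r$ on $\mathcal L$ near $W_0$.

Rank-one matrices span $\mathbb S^n$. The tangent space of $\mathcal L$ at $W_0$ therefore has a complement spanned by at most $6r^2+r$ of them, say $J_1,J_2,\dots$. By the inverse function theorem, every $W$ near $W_0$ has the form $W'+\sum_it_iJ_i$, with $W'\in\mathcal L$ near $W_0$ and all $t_i$ near $0$. Each of these rank-one steps changes $F-R$ by rank at most $2k$. Hence
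$$\operatorname{rank}\big(F(W)-R(W)\big)\le3r+2k(6r^2+r).\qquad∎$$

## 4 Objectives with a Recursive Update

When $F=\nabla f$, the map $R$ of Theorem 3.3.2 need not be a gradient. This section corrects it by a map of small rank so that it becomes the gradient of a generalized log-determinant. I start with the properties of these functions, then treat the symmetric and the general matrix space.

### 4.1 Generalized log-determinants

The functional $\tau\otimes\operatorname{tr}$ is a trace on $\mathcal A\otimes\mathbb R^{n\times n}$. On $\mathbb S^n$, termwise differentiation of the series therefore gives
$$\nabla g(W)=\operatorname{sym}\Big[(\lambda^T\otimes I)\,T_{I_q\otimes Z}(\mathbf P)\,(\mu\otimes I)\Big],\tag{4.1}$$
where $\operatorname{sym}C=(C+C^T)/2$. On $\mathbb R^{d\times m}$, the gradient is twice the upper-right block of this matrix.

A rank-one change of $W$ changes $Z$ by rank at most two. By (2.2), $\nabla g$ has update rank at most $4q$. This proves the converse in Theorem 1.1.1.

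Any finite-dimensional associative algebra with a trace fits Definition 1.0.2, with $q=\dim\mathcal A+1$. It suffices to let the algebra act by left multiplication on itself with a unit adjoined. Here are three examples, up to additive constants.

- With $\mathcal A=\mathbb R$, $\tau(p)=p$, $W_0\succ0$ and $\mathbf P=-W_0^{-1}$, we get $-\log\det W$, the objective of D-optimal design.
- With $\mathcal A=\mathbb R[\varepsilon]/(\varepsilon^2)$, $\tau(a+b\varepsilon)=-b$ and $\mathbf P=-(W_0+\varepsilon C)^{-1}$, we get $\operatorname{tr}(CW^{-1})$, the objective of A-optimal design.
- Let $\mathcal A$ have basis $e_1,e_2,z$, with $e_1e_2=e_2e_1=z$ and all other products zero. Let $\tau$ read the coefficient of $z$. Multi-task least square is obtained at $W_0=0$ from
$$\mathbf P=\tfrac12e_1\otimes\begin{pmatrix}X^TX&0\\0&0\end{pmatrix}+e_2\otimes\begin{pmatrix}0&0\\0&I\end{pmatrix}-\tfrac12z\otimes\begin{pmatrix}0&X^TY\\Y^TX&0\end{pmatrix}.$$

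### 4.2 Symmetric matrix space and positive semidefinite cone

I now prove statement 1 of Theorem 1.1.1 on $\mathbb S^n$. This also covers the interior of the positive semidefinite cone.

By Theorem 3.3.2, $\nabla f=R+E$ near some $W_0$, where $R$ has the form (2.3) with $s\le k$, and $\operatorname{rank}E\le r$ with $r$ small. Move $W_0$ to a nearby point where the rank of $E$ is locally constant. There, $E$ is a product of two smooth factors with inner dimension at most $r$.

Let a subscript $j$ on $f$, $R$ or $E$ denote the homogeneous Taylor term of degree $j$ at $W_0$. For $j\ge1$,
$$\nabla f_{j+1}=R_j+E_j,\qquad R_j(Z)=A\Delta(Z)\big(M\Delta(Z)\big)^{j-1}B.$$
The polynomial $E_j$ is a sum of $j+1$ products with inner dimension at most $r$. Hence
$$\operatorname{rank}D_HE_j(Z)\le2(j+1)r\qquad\text{for all }H,Z.\tag{4.2}$$

Fix the small numbers
$$q=s+2,\qquad\nu=q^2,\qquad N=8(\nu+1)r+1,\qquad\rho=9\nu^2N.$$
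Let $\mathcal V$ be the span of the $n\times n$ blocks of $A$, $M$ and $B$, so that $\dim\mathcal V\le\nu$. Let $\mathcal V_0$ be the span of the elements of $\mathcal V$ of rank at most $\rho$. Call a linear functional on $\mathcal V$ *admissible* if it vanishes on $\mathcal V_0$.

The next lemma realizes admissible functionals by groups of vectors that do not interact.

**Lemma 4.2.1.** Let $\ell_0,\dots,\ell_j$ be admissible, with $j\le\nu$. There are $n\times N$ matrices $U_t,V_t$ such that, for all $C\in\mathcal V$,
$$U_t^TCV_t=\ell_t(C)I_N,\qquad(U_t,V_t)^TC\,(U_{t'},V_{t'})=0\quad(t\ne t').\tag{4.3}$$

*Proof.* Construct the pairs in order. At step $t$, let $\mathcal N$ be spanned by the vectors $Cw$ and $C^Tw$, where $C\in\mathcal V$ and $w$ is an earlier column. Then $\dim\mathcal N\le4\nu^2N$. Choosing the new columns in $\mathcal N^\perp$ ensures the second identity.

Let $\Pi$ project onto $\mathcal N^\perp$. Corollary 2.2.3 gives $v_1,\dots,v_N\in\mathcal N^\perp$ such that $\sum_a\Pi C_av_a=0$ implies $\operatorname{rank}(\Pi C_a\Pi)\le\nu N$ for all $a$. In that case $\operatorname{rank}C_a\le\nu N+2\dim\mathcal N\le\rho$, so $\ell_t(C_a)=0$.

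For each $i$, the functional $(C_a)_a\mapsto\ell_t(C_i)$ therefore factors through the map $(C_a)_a\mapsto\sum_a\Pi C_av_a$. So there is $u_i\in\mathcal N^\perp$ with $u_i^TCv_a=\delta_{ia}\ell_t(C)$. Take the $u_i$ and the $v_a$ as the columns of $U_t$ and $V_t$. ∎

Applying a functional $\ell$ to each block, define the $q\times q$ matrix
$$p(\ell)=\begin{pmatrix}0&\ell(A)&0\\0&\ell(M)&\ell(B)\\0&0&0\end{pmatrix}.$$
Let $\tau$ read the top-right entry. For $j\ge1$,
$$\tau\big(p(\ell_0)\cdots p(\ell_j)\big)=\ell_0(A)\,\ell_1(M)\cdots\ell_{j-1}(M)\,\ell_j(B).$$
Gradients of traces of noncommutative polynomials are characterized by a cyclic symmetry of their coefficients (Voiculescu 2000). The next lemma shows that this symmetry holds exactly on admissible functionals, despite the error $E$.

**Lemma 4.2.2.** For admissible $\ell_0,\dots,\ell_j$ with $1\le j\le\nu$,
$$\tau\big(p(\ell_0)p(\ell_1)\cdots p(\ell_j)\big)=\tau\big(p(\ell_1)\cdots p(\ell_j)p(\ell_0)\big).$$

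*Proof.* Take $U_t,V_t$ from Lemma 4.2.1, and put
$$Z=\sum_{t=2}^{j}\big(V_{t-1}U_t^T+U_tV_{t-1}^T\big).$$
By (4.2) and Corollary 2.2.2, the map $H\mapsto D_HE_j(Z)$ vanishes on some $\mathcal X\times\mathbb S^n\times\mathcal Y$, with both codimensions at most $2(\nu+1)r$. Since $N>8(\nu+1)r$, there is a unit vector $\eta\in\mathbb R^N$ with
$$x=U_0\eta\in\mathcal X,\qquad u=U_1\eta\in\mathcal X,\qquad v=V_0\eta\in\mathcal Y,\qquad y=V_j\eta\in\mathcal Y.$$

Put $H=vu^T+uv^T$ and $K=yx^T+xy^T$. The Hessian of $f_{j+1}$ is self-adjoint and takes symmetric values, so
$$x^T\big(D_H\nabla f_{j+1}(Z)\big)y=u^T\big(D_K\nabla f_{j+1}(Z)\big)v.$$
By the choice of $\eta$, the term $E_j$ contributes to neither side. Thus
$$x^T\big(D_HR_j(Z)\big)y=u^T\big(D_KR_j(Z)\big)v.\tag{4.4}$$

Regard $0,\dots,j$ as vertices. The summands of $Z$ join $t-1$ to $t$ for $t\ge2$. The matrix $H$ joins $0$ to $1$, and $K$ joins $j$ to $0$. By (4.3), a block of $A$, $M$ or $B$ never changes the vertex.

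Each nonzero term on the left of (4.4) is therefore a walk of $j$ steps from $0$ to $j$ on the path $0,1,\dots,j$. There is only one such walk. Its contribution is $\ell_0(A)\ell_1(M)\cdots\ell_{j-1}(M)\ell_j(B)$.

On the right, the walk goes from $1$ to $0$ in $j$ steps on the path $1,2,\dots,j,0$. It is again unique, and it contributes $\ell_1(A)\ell_2(M)\cdots\ell_j(M)\ell_0(B)$. ∎

*Proof of statement 1 on $\mathbb S^n$.* Let $z$ be the $q\times q$ matrix whose only nonzero entry is a $1$ at the top right. Let $\mathcal A$ be the algebra generated by $z$ and the matrices $p(\ell)$ with $\ell$ admissible.

The span of the nonempty words of length at most $i$ in the $p(\ell)$ grows strictly with $i$ until it becomes stationary. Hence words of length at most $q^2=\nu$ span all words. By Lemma 4.2.2, $\tau(p(\ell)w)=\tau(wp(\ell))$ for every word $w$. Moving one letter at a time gives $\tau(w'w)=\tau(ww')$ for all words. The product of $z$ with any element of $\mathcal A$, on either side, is zero. So $\tau$ is a trace on $\mathcal A$.

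Let $\pi:\mathcal V\to\mathcal V$ be a projection with kernel $\mathcal V_0$. It has the form $\pi(C)=\sum_\alpha\ell_\alpha(C)C_\alpha$ with admissible $\ell_\alpha$. Applying $\pi$ to each block, set
$$\mathbf P=\begin{pmatrix}0&\pi A&F_0\\0&\pi M&\pi B\\0&0&0\end{pmatrix}=z\otimes F_0+\sum_\alpha p(\ell_\alpha)\otimes C_\alpha\in\mathcal A\otimes\mathbb R^{n\times n}.$$
This defines a generalized log-determinant $g$ of order $q\le k+2$. By (4.1), $\nabla g=\operatorname{sym}\hat R$, where $\hat R$ is the map (2.3) with coefficients $F_0,\pi A,\pi M,\pi B$.

The coefficients of $R$ and $\hat R$ differ by blocks from $\mathcal V_0$. This space has a basis of at most $\nu$ matrices of rank at most $\rho$, so the columns of all its elements lie in one subspace of dimension at most $\nu\rho$. The two coefficient matrices have $s+1$ block rows, so they differ by rank at most $q\nu\rho$. By Section 2.5, the same bound holds for $R-\hat R$. Therefore
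$$\nabla(f-g)=\operatorname{sym}(E+R-\hat R)$$
has rank at most $2(r+q\nu\rho)$, which is small. ∎

### 4.3 General matrix space

*End of the proof of Theorem 1.1.1.* For $f$ on an open subset of $\mathbb R^{d\times m}$, define $\tilde f(S)=f(S_{12})$, where $S_{12}$ is the upper-right $d\times m$ block of $S\in\mathbb S^{d+m}$. Then
$$\nabla\tilde f=\frac12\begin{pmatrix}0&\nabla f\\\nabla f^T&0\end{pmatrix}$$
has update rank at most $2k$. Section 4.2 gives $\tilde f=\tilde g+\tilde h$ near a point $S_0$, whose block $W_0$ can be placed in any prescribed open set. The order of $\tilde g$ is at most $2k+2$.

Restrict this identity to $S=S_0+Z$. The gradient of the restriction of $\tilde h$ is twice a block of $\nabla\tilde h$, so it has small rank. This proves statement 1.

For statement 2, in either space, take a minor of size $c(k)+1$ of $\nabla f-\nabla g$. By (4.1), it becomes analytic on $\Omega$ after multiplication by a power of $\det(I-\mathbf P(I_q\otimes Z))$. The product vanishes near $W_0$, and hence on the connected set $\Omega$. ∎

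*Remark.* The remainder cannot be dropped, and necessarily $c(k)\ge k$. The convex function $f(W)=\sum_{i\le k}e^{W_{ii}}$ has a gradient of update rank at most $k$. For any rational $R$, the leading $k\times k$ minor of $\nabla f-R$ is a nonzero polynomial in the $e^{W_{ii}}$, with rational functions as coefficients. These exponentials are algebraically independent over the rational functions, so the minor vanishes on no open set.

*Remark.* Multinomial logistic regression can be far from this class. Suppose that $X$ has $n_0$ linearly independent rows. Choose $u,v$ so that $Xu$ and $v$ each have distinct entries. The softmax matrix at $uv^T$ is a row rescaling of $(e^{(Xu)_iv_j})_{i,j}$, which has rank $\min(n_0,m)$. At $0$ it has rank one. Since $X^T$ is injective, the update rank is at least $\min(n_0,m)-1$ on every neighborhood of $0$.

### 4.4 Recursive update

The usual Frank-Wolfe step also multiplies $W$ by $1-\gamma$. This is harmless for least square, but it need not be a low-rank operation on other gradients. The following variant avoids it. It is block-coordinate Frank-Wolfe (Lacoste-Julien, Jaggi, Schmidt and Pletscher 2013) with unit steps on $T$ copies of the ball.

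**Algorithm 1.** Start with $Q_1=\dots=Q_T=0$ and $W=0$. At each epoch:

1. Compute a rank-one minimizer $Q$ of $\langle\nabla f(W),\cdot\rangle$ over the trace norm ball.
2. Draw $i$ uniformly from $\{1,\dots,T\}$.
3. Set $W\leftarrow W+(Q-Q_i)/T$, and then $Q_i\leftarrow Q$.

**Proposition 4.4.1.** Let $f$ be convex on the ball, with minimum $f^*$ and with an $L$-Lipschitz gradient in the Frobenius norm. After $t$ epochs of Algorithm 1,
$$\mathbb Ef(W)-f^*\le e^{-t/T}\big(f(0)-f^*\big)+\frac{2L\theta^2}{T}.$$
Suppose also that $f$ is a sum of generalized log-determinants of order at most $q$, one per worker, and that each $I-\mathbf P(I_q\otimes Z)$ is invertible on the ball. After initialization, the master can maintain the exact gradient with one communication round per epoch. Each worker uses $O(q^3(d+m)^2)$ operations and sends $O(q(d+m))$ numbers per epoch.

*Proof.* The iterate is the mean of the $Q_i$, so it is feasible. The step has conditional mean $(Q-W)/T$ and Frobenius norm at most $2\theta/T$. By smoothness and convexity, the expected error satisfies
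$$\epsilon_{t+1}\le(1-1/T)\epsilon_t+2L\theta^2/T^2,$$
which gives the first claim.

Each worker stores $\mathbf S=T_{I_q\otimes Z}(\mathbf P)$. A step changes $I_q\otimes Z$ by $UV^T$, where $U$ and $V$ have at most $4q$ columns. The composition law and the Woodbury formula give
$$\mathbf S\leftarrow\mathbf S+\mathbf SU(I-V^T\mathbf SU)^{-1}V^T\mathbf S.$$
This costs $O(q^3(d+m)^2)$ operations. By (4.1), it also expresses the change of the local gradient through factors with at most $8q$ columns, which the worker sends to the master. ∎

For these objectives, centralizing the gradient thus costs a factor $O(q)$ more communication than averaging singular vectors, instead of $dm$ numbers per epoch.

## 5 Conclusion

This study set out to find the objectives whose gradient admits a low-rank recursive update. For smooth objectives, and locally near a dense set of points, the answer has two parts.

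- A map of update rank $k$ on symmetric matrices is linear fractional of size at most $k$, up to a remainder of rank polynomial in $k$.
- If the map is a gradient, the objective is a log-determinant over an algebra with a trace, up to a function whose gradient has rank polynomial in $k$. Least square and the ordinary log-determinant come from a nilpotent algebra and from $\mathbb R$, respectively.

The result has limits. It is informative only when the dimensions exceed $c(k)$. I have not optimized this polynomial: a crude count of the proof gives $O(k^{24})$, against the lower bound $k$. The theorem also bounds only the rank of $\nabla h$, and not the cost of evaluating it. Finally, it concerns exact ranks, so the objectives whose corrections have only approximately low rank remain to be described.

## References

- B. Beckermann, D. Kressner and M. Schweitzer (2018). Low-rank updates of matrix functions. *SIAM J. Matrix Anal. Appl.* arXiv:1707.03045.
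- D. S. Bernstein and C. F. Van Loan (2000). Rational matrix functions and rank-1 updates. *SIAM J. Matrix Anal. Appl.*
- J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.
- J. van den Brand (2021). Unifying matrix data structures: simplifying and speeding up iterative algorithms. *SOSA*.
- M. Brešar, M. A. Chebotar and W. S. Martindale (2007). *Functional Identities*. Birkhäuser.
- M. Brešar and P. Šemrl (1999). On locally linearly dependent operators and derivations. *Trans. Amer. Math. Soc.*
- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- K. Efremenko, A. Garg, R. Oliveira and A. Wigderson (2018). Barriers for rank methods in arithmetic complexity. *ITCS*. arXiv:1710.09502.
- H. Flanders (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.*
- P. Griffiths and J. Harris (1979). Algebraic geometry and local differential geometry. *Ann. Sci. École Norm. Sup.*
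- S. Lacoste-Julien, M. Jaggi, M. Schmidt and P. Pletscher (2013). Block-coordinate Frank-Wolfe optimization for structural SVMs. *ICML*.
- A. Moharrer and S. Ioannidis (2017). Distributing Frank-Wolfe via map-reduce. *ICDM*.
- M. Mori and P. Šemrl (2020). Loewner's theorem for maps on operator domains. arXiv:2006.04488.
- P. Šemrl (2014). The optimal version of Hua's fundamental theorem of geometry of rectangular matrices. *Mem. Amer. Math. Soc.* 232.
- D. Voiculescu (2000). A note on cyclic gradients. *Indiana Univ. Math. J.*
- W. Zheng (2018). *A Distributed Frank-Wolfe Framework for Trace Norm Minimization via the Bulk Synchronous Parallel Model*. PhD thesis, Paris.
- W. Zheng, A. Bellet and P. Gallinari (2018). A distributed Frank-Wolfe framework for learning low-rank matrices with the trace norm. *Machine Learning*. arXiv:1712.07495.
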